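# Sharp Rates for Rank-Weighted Meta-Learning: Down-Weighting Versus Discarding Hard Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. proposed a meta-objective that sorts tasks by loss and weights the easy ones by $1+\beta$ and the hard ones by $1-\beta$. We determine, up to constant factors, how many tasks are needed to minimize it when the task meta-losses are convex and Lipschitz. For fixed $0<\beta<1$, accuracy $\varepsilon$ in dimension $d$ takes $\Theta(\min\{\sqrt d/\varepsilon^2,\,1/\varepsilon^3\})$ tasks. The same law holds for every rank weighting of bounded variation that is bounded away from zero and is not nondecreasing. At $\beta=1$, where hard tasks are discarded, the answer becomes $\Theta(\min\{d/\varepsilon^2,\,1/\varepsilon^4\})$. Keeping any fixed positive weight on the hard tasks therefore changes the exponents of both $d$ and $\varepsilon$. We also find the sharp dependence on smoothness, which is how a proximal inner process enters the rate. The main tool is a chaining argument along entropy-penalized partitions of the near-optimal models.

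## 1 Introduction

Optimization-based meta-learning usually minimizes the average loss after adaptation. Ding et al. [1] observed that their generalization bounds improve with a smaller meta-objective. This led them to a rank-weighted objective $F_{\rm new}\le F$ that favors easy tasks. Sorting destroys convexity, however, even when every task is convex. We ask: ***how many tasks does it take to learn the minimizer of $F_{\rm new}$, and does it matter that hard tasks keep a positive weight?***

Existing guarantees for such objectives use uniform convergence [3, 4]. For bounded convex Lipschitz losses they give $O(d/\varepsilon^2)$ tasks, whether hard tasks are down-weighted or discarded. Uniform convergence itself needs that many samples, even for the average [5].

Table 1: Tasks needed for excess risk $\varepsilon$, with $\beta$ fixed.

| Objective | Uniform convergence | Optimal number of tasks |
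|---|---|---|
| Average, $\beta=0$ | $O(d/\varepsilon^2)$ | $\Theta(1/\varepsilon^2)$, classical [7] |
| Down-weighting, $0<\beta<1$ | $O(d/\varepsilon^2)$ | $\Theta(\min\{\sqrt d/\varepsilon^2,1/\varepsilon^3\})$, Theorem 2 |
| Discarding, $\beta=1$ | $O(d/\varepsilon^2)$ | $\Theta(\min\{d/\varepsilon^2,1/\varepsilon^4\})$, Theorem 3 |

Our contributions are the following.

(1) For weights bounded away from zero, we prove that $m$ tasks give excess risk $O(\min\{d^{1/4}m^{-1/2},m^{-1/3}\})$, with no logarithmic factor. This is optimal unless the weights are nondecreasing.

(2) We prove that positivity cannot be dropped. When hard tasks are discarded, the optimal rate is $\min\{d^{1/2}m^{-1/2},m^{-1/4}\}$.

(3) We apply both results to the Proximal Descent Framework (PDF) of [1]. Given enough samples per task, logarithmically many inner-levels attain these rates, and no number of inner-levels improves them.

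## 2 Related Work

**Rank-Weighted Objectives.** Low-loss examples are favored in robust SGD [9], and ranked task losses are used for meta-learning in [10]. The closest statistical work is by Lee, Park and Shin [3], whose inverted certainty equivalents include the two-level weighting of $F_{\rm new}$. Maurer et al. [4] treat more general decreasing weights. Both papers control the estimation error uniformly over the model class.

**Stochastic Convex Optimization.** For the average loss, SGD has a dimension-free rate although uniform convergence can fail [7]. Denevi et al. [8] exploit convexity in this way for meta-learning with biased regularization. Feldman [5] constructed hard losses from random subsets of a code, and our lower bounds build on that device. Carmon, Livni and Yehudayoff [6] showed that empirical minimization of the average needs $\tilde O(d/\varepsilon+1/\varepsilon^2)$ samples. We borrow their decomposition of a loss into a linear part and a nonnegative Bregman remainder. They linearize at the population minimizer. Our objective can have exponentially many separated near-minimizers, so we need a hierarchy of linearization points.

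**Proof Techniques.** The hierarchy comes from entropy-constrained quantization [11] and is related to Eldan's measure decompositions [12]. Chaining with the entropy of a selected index follows Asadi, Abbe and Verdú [13]. Our candidate list adapts the enumeration of labelings used in agnostic learning [14, 15].

## 3 Preliminaries

Let $\mathcal W$ be the closed unit ball of $\mathbb R^d$. We identify a task with its meta-loss $f:\mathbb R^d\to\mathbb R$. The learner observes $m$ independent tasks from an unknown distribution $P$ and is evaluated on new tasks, as in the experiments of [1].

**Assumption 1.** *Every task is convex, $1$-Lipschitz and $H$-smooth, and $\mathbb E|f(0)|<\infty$. The value $H=\infty$ means that no smoothness is assumed.*

Put $h=\min\{1,H\}$, and let $\nabla f$ be a measurable subgradient selection. For $u,v\in\mathcal W$,

$$\|\nabla f(u)-\nabla f(v)\|\le 2h,\qquad 0\le B_f(u,v):=f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le 2h\|u-v\|.\tag{1}$$

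For $G$-Lipschitz tasks on a ball of radius $D$, take $h=\min\{1,HD/G\}$ and multiply the rates by $GD$.

### 3.1 The Rank-Weighted Objective

*Definition* 1. A *profile* is a function $\varphi:(0,1)\to\mathbb R$ of bounded variation with $\int\varphi=0$ and $\inf\varphi=-1$. For $\beta\in[0,1]$, put $\sigma=1+\beta\varphi$, $\kappa=1-\beta=\inf\sigma$ and $\bar\sigma=\sup\sigma$. Writing $q_X$ for the quantile function of $X$, define

$$\mathcal R(X)=\int_0^1\sigma(u)q_X(u)\,du,\qquad R(w)=\mathcal R(f(w)),\qquad \Delta(w)=R(w)-\min_{\mathcal W}R.$$

The empirical objective $\widehat R$ is $R$ computed under the empirical task distribution $\widehat P$.

Let $\varphi_\tau=\tau^{-1}\mathbf 1_{(0,\tau)}-1$. With $\varphi_{1/2}$, the function $\widehat R$ is the objective $F_{\rm new}$ of [1, Section 4.3] that favors half of the tasks. Favoring a fraction $\tau\le1/2$ corresponds to $\varphi_\tau$, with $\beta$ replaced by $2\beta\tau/(1-\beta+2\beta\tau)$. Sorting inside mini-batches gives, in expectation, a decreasing polynomial profile, so that variant is also covered.

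We study the minimax excess risk

$$\mathcal E=\inf_{\widehat w}\sup_P\mathbb E\,\Delta(\widehat w),$$

where $\widehat w\in\mathcal W$ is any randomized function of the $m$ tasks and $P$ satisfies Assumption 1. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\varphi$.

### 3.2 The PDF Framework

In PDF [1, 2], a task with data distribution $\mathcal P$ has meta-loss

$$f(w)=\min_u\Big\{\mathbb E_{z\sim\mathcal P}\,\ell(u,z)+\frac\lambda2\|u-w\|^2\Big\}.\tag{2}$$

If $\ell(\cdot,z):\mathbb R^d\to\mathbb R$ is convex, $1$-Lipschitz and $L$-smooth, then $f$ is convex, $1$-Lipschitz and $H$-smooth with $H=\lambda L/(\lambda+L)$. The inner process approximates (2) by $Q$ gradient steps on $n$ samples.

## 4 Theoretical Analysis

### 4.1 Upper Bounds

We use two learners. The first minimizes $\widehat R$ over $\mathcal W$. The second is Algorithm 1, written for $2m$ tasks, which affects only constants.

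**Algorithm 1** Branching SGD, with parameter $k\in[1,m]$

1. Put each $t\in\{1,\dots,m\}$ into a set $I$ independently with probability $p=k/m$. Set $\eta=(m(1+\beta^2/p))^{-1/2}$.
2. For each $s\in\{\kappa,\bar\sigma\}^I$, start from $w_1=0$ and run
$$w_{t+1}=\operatorname{Proj}_{\mathcal W}\big(w_t-\eta\,\omega_t\nabla f_t(w_t)\big),\qquad t=1,\dots,m,$$
where $\omega_t=1+(s_t-1)/p$ for $t\in I$ and $\omega_t=1$ otherwise.
3. Let $N$ be the set of averages $m^{-1}\sum_{t\le m}w_t$ of these runs.
4. Return a minimizer over $N$ of the empirical objective of the other $m$ tasks.

**Theorem 1.** *For every profile, all $\beta\in[0,1]$ and all $m,d,H$,*

$$\mathcal E\lesssim\frac1{\sqrt m}+\min\left\{h\sqrt{\frac dm},\ \Big(\frac{\beta h\sqrt d}{\kappa m}\Big)^{1/2},\ \Big(\frac{\beta^2h}{\kappa m}\Big)^{1/3},\ \Big(\frac{\beta^2h^2}{m}\Big)^{1/4}\right\},$$

*where the terms containing $\kappa$ are omitted if $\kappa=0$. One of the two learners attains the bound.*

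*Remark* 1. The list $N$ has logarithmic size about $k$ and approximation error about $k^{-1/2}$. A union bound over it therefore gives only $m^{-1/4}$. The improvement comes from positivity of the weights. Once $k$ well-chosen bits about a near-optimal model are known, its Bregman remainder around the conditional mean has expectation $O(\beta/(\kappa\sqrt k))$, up to the model's excess risk over $\kappa$. A larger remainder would make the conditional mean better than the optimum. The remainder is bounded and nonnegative, so its variance is also small.

### 4.2 Down-Weighting Hard Tasks

**Theorem 2.** *Suppose that $\varphi$ is not almost everywhere equal to a nondecreasing function, and let $0\le\beta\le\beta_0<1$. With constants depending only on $\varphi$ and $\beta_0$,*

$$\mathcal E\asymp\frac1{\sqrt m}+\min\left\{h\sqrt{\frac dm},\ \Big(\frac{\beta h\sqrt d}{m}\Big)^{1/2},\ \Big(\frac{\beta^2h}{m}\Big)^{1/3}\right\}.$$

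*Remark* 2. Theorem 2 covers every fixed choice of parameters allowed in [1]. For $h=1$, reweighting preserves the rate $m^{-1/2}$ exactly when $\beta\lesssim\max\{d^{-1/2},m^{-1/4}\}$. Beyond this threshold, $F_{\rm new}$ is harder to learn than $F$, although it is smaller. This is a worst-case statement about $F_{\rm new}$ itself, and it does not conflict with the empirical gains in [1].

### 4.3 Discarding Hard Tasks

**Theorem 3.** *Let $\varphi=\varphi_\tau$ with $0<\tau\le1/2$, and let $\beta=1$. Then*

$$\mathcal E\asymp\frac1{\sqrt m}+\min\left\{h\sqrt{\frac dm},\ \Big(\frac{h^2}{m}\Big)^{1/4}\right\}.$$

*Remark* 3. The factor $\kappa^{-1/3}$ in Theorem 1 is the best possible coefficient of $m^{-1/3}$. For $\varphi_{1/2}$ and $h=1$,

$$\sup_{m,d}\,m^{1/3}\mathcal E\asymp(1-\beta)^{-1/3}\qquad(0\le\beta<1).$$

Theorem 1 gives the upper bound. For the lower bound, the objectives at $\beta$ and at $1$ differ by a $\kappa$-Lipschitz function of $w$. Theorem 3 then gives $\sup_d\mathcal E\ge cm^{-1/4}-2\kappa$, and we take $m=\lfloor(c/4\kappa)^4\rfloor$. If this is zero, take $m=1$ and use Lemma 8. We do not determine the whole transition between Theorems 2 and 3 when $\beta\to1$ with $m$.

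### 4.4 The Inner Process

**Corollary 1.** *Consider (2) with $\ell$ convex, $1$-Lipschitz and $L$-smooth, and put $H=\lambda L/(\lambda+L)$. Suppose that $\operatorname{Var}_z\ell(u,z)\le s^2$ for every task and every $u$. With $n$ samples per task and $Q$ inner steps of size $1/(\lambda+L)$, the bound of Theorem 1 holds with the additional error*

$$O\Big(\frac{\beta s}{\sqrt n}+\frac1{\lambda n}+\Big(1+\frac1\lambda\Big)\Big(1+\frac\lambda L\Big)^{-Q}\Big).$$

*The lower bounds of Theorems 2 and 3 hold for this model for all $n$ and $Q$.*

*Remark* 4. For $\lambda\le\min\{1,L\}$, the dimension-free price of down-weighting is of order $(\beta^2\lambda/m)^{1/3}$. Weakening the proximal regularizer reduces this price. Solving the inner problem more accurately does not.

## 5 Conclusion

For convex meta-losses, averaging, down-weighting and discarding have optimal dimension-free rates $m^{-1/2}$, $m^{-1/3}$ and $m^{-1/4}$. At high accuracy, their task complexities scale with the dimension as $1$, $\sqrt d$ and $d$. These results are statistical: Algorithm 1 examines $e^{O(k)}$ candidates in expectation, and we report no experiments. They do not cover gradient-descent adaptation when its meta-loss is non-convex.

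# A Useful Lemmas

**Lemma 1.** *For integrable $X$ and $Y$:*

*(i) $|\mathcal R(X+Y)-\mathcal R(X)-\mathbb EY|\le\beta\|\varphi\|_\infty\mathbb E|Y|$.*

*(ii) If $Y\ge0$, then $\kappa\,\mathbb EY\le\mathcal R(X+Y)-\mathcal R(X)\le\bar\sigma\,\mathbb EY$.*

*(iii) $\mathcal R(X+Y)-\mathcal R(X)\le\mathbb E\max\{\bar\sigma Y,\kappa Y\}$.*

*Proof.* The function $q_{X+Y}-q_X$ has integral $\mathbb EY$ and $L^1$ norm at most $\mathbb E|Y|$. It is nonnegative when $Y\ge0$. This proves (i) and (ii). For (iii), add $Y_+$ and then subtract $Y_-$, using (ii) each time. $\square$

Below, $\xi_1,\dots,\xi_m$ are uniform signs, independent of each other and of the tasks, and $\operatorname{Ent}$ is Shannon entropy.

**Lemma 2.** *Let $(g_\iota)$ be a fixed finite family of functions of a task, with $|g_\iota|\le M$ and $v_\iota=\mathbb Eg_\iota(f)^2$. Let $\hat\iota$ be a random index, which may depend on all $f_i$ and $\xi_i$. Then*

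$$\mathbb E\,\frac1m\sum_i\xi_ig_{\hat\iota}(f_i)\le2\sqrt{\frac{\operatorname{Ent}(\hat\iota)\,\mathbb Ev_{\hat\iota}}m}+\frac{M\operatorname{Ent}(\hat\iota)}m.$$

*Proof.* Let $p_\iota=\Pr(\hat\iota=\iota)$ and $0<\theta\le1/M$. Since $\cosh x\le1+x^2$ on $[-1,1]$,

$$\mathbb E\sum_\iota p_\iota\exp\Big(\theta\sum_i\xi_ig_\iota(f_i)-m\theta^2v_\iota\Big)\le1.$$

Keep only the term $\iota=\hat\iota$ and apply Jensen's inequality to its logarithm. This gives the bound $\operatorname{Ent}(\hat\iota)/(m\theta)+\theta\,\mathbb Ev_{\hat\iota}$. Optimize over $\theta$. $\square$

Say that $N\subseteq\mathcal W$ has *size* $K\ge1$ if, for every $r\in(0,1]$, it has a partition into at most $(e/r)^K$ sets of diameter at most $2r$. A finite set has size $1+\log|N|$, and $\mathcal W$ has size $2d$.

**Lemma 3.** *Let $U$ be a random vector with finite support in a set of size $K$. Put $k_j=2^j$ and $r_j=\min\{1,K/k_j\}$. There are successively finer partitions $\Pi_0,\Pi_1,\dots$ of the support, with $\Pi_0$ trivial, such that $a_j=\mathbb E[U\mid\Pi_j]$ satisfies:*

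*(i) The cells of $\Pi_j$ have diameter at most $2r_j$.*

*(ii) $\operatorname{Ent}(\Pi_{j+1})\lesssim k_jr_j\log^2(e/r_j)$.*

*(iii) On every cell and for every vector $v$, $\ \mathbb E[\langle v,U-a_j\rangle^4\mid\Pi_j]\lesssim\|v\|^4/k_j^2$.*

*Proof.* Suppose that $\Pi_{j-1}$ is given. If $r_j=1$, let $\Pi'=\Pi_{j-1}$. Otherwise let $\Pi'$ be its common refinement with a partition into at most $(e/r_j)^K$ sets of diameter at most $2r_j$. Among the finitely many refinements of $\Pi'$, choose $\Pi_j$ to minimize

$$k_j\,\mathbb E\|U-\mathbb E[U\mid\Pi]\|^2+\operatorname{Ent}(\Pi).$$

Property (i) is immediate. Comparison with $\Pi'$ gives $\operatorname{Ent}(\Pi_j)\le\operatorname{Ent}(\Pi')+4k_jr_j^2$. Thus step $j$ adds entropy at most $4k_j$ if $k_j\le K$, and at most $5K\log(e/r_j)$ otherwise. Summing gives (ii).

Property (iii) is trivial for $j=0$. For $j\ge1$, fix a cell of probability $\pi$, a unit vector $v$ and $x>0$. Let $p$ be the conditional probability of $\{\langle v,U-a_j\rangle\ge x\}$, and suppose that $p>0$. Splitting the cell along this event lowers the mean squared error by at least $\pi px^2$. It raises the entropy by at most $\pi p\log(e/p)$. Minimality forces $p\le\exp(1-k_jx^2)$. Integrating this tail bound for $\pm v$ gives (iii). $\square$

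# B Upper Bounds

## B.1 Lemmas

For $N$ of size $K$, put $Z(w)=\frac1m\sum_i\xi_if_i(w)$ and

$$e(K)=\frac1{\sqrt m}+\min\left\{h\sqrt{\frac Km},\ \Big(\frac{\beta h\sqrt K}{\kappa m}\Big)^{1/2}+\frac{hK}{\kappa m}\right\}.$$

**Lemma 4.** *For $0<\theta\le1$, $\ \mathbb E\sup_{w\in N}[Z(w)-\theta\Delta(w)]\lesssim e(K)/\theta$.*

*Proof.* For any fixed $a\in\mathcal W$,

$$Z(w)=Z(a)+\Big\langle\frac1m\sum_i\xi_i\nabla f_i(a),\,w-a\Big\rangle+\frac1m\sum_i\xi_iB_{f_i}(w,a).\tag{3}$$

The first term has mean zero, and the second has expected supremum at most $2/\sqrt m$. By (1), $B_f(\cdot,a)$ is $2h$-Lipschitz on $\mathcal W$. Dudley's entropy integral therefore bounds the expected supremum of the third term by $Ch\sqrt{K/m}$. This gives the first branch of $e(K)$.

For the second branch, let $\kappa>0$. By continuity and monotone convergence, we may assume that $N$ is finite. Let $U$ maximize $Z-\theta\Delta$, and put $\gamma=\mathbb E\Delta(U)$. Apply Lemma 3 to the law of $U$. The partitions are deterministic, and $a_j=U$ for large $j$. From now on, $f$ is a fresh task independent of $U$.

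*Step 1: the remainders have small mean.* Let $J_j=\mathbb E[f(U)-f(a_j)]$. Since $(a_j)$ is a martingale,

$$J_j=\mathbb EB_f(U,a_j)\ge0,\qquad \mathbb EB_f(a_l,a_j)=J_j-J_l\le J_j\quad(l\ge j).\tag{4}$$

Write $f(U)=f(a_j)+Y+B_f(U,a_j)$, where $Y=\langle\nabla f(a_j),U-a_j\rangle$. For each value of $U$, Lemma 1(i) and (ii) give

$$R(U)\ge R(a_j)+\mathbb E_fY-C\beta\,\mathbb E_f|Y|+\kappa\,\mathbb E_fB_f(U,a_j).$$

Now average over $U$. We have $\mathbb EY=0$, and $\mathbb E|Y|\lesssim k_j^{-1/2}$ by Lemma 3(iii). Also $R(a_j)\ge\min_{\mathcal W}R$, because $a_j\in\mathcal W$. Hence

$$J_j\lesssim\big(\gamma+\beta k_j^{-1/2}\big)/\kappa.\tag{5}$$

*Step 2: the increments have small variance.* Define

$$g_j=B_f(a_{j+1},a_0)-B_f(a_j,a_0)=B_f(a_{j+1},a_j)+\Lambda_j,$$

where $\Lambda_j=\langle\nabla f(a_j)-\nabla f(a_0),\,a_{j+1}-a_j\rangle$. By (1) and Lemma 3(i), both summands on the right are at most $4hr_j$ in absolute value. So (4) gives $\mathbb EB_f(a_{j+1},a_j)^2\le4hr_jJ_j$.

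The variable $\Lambda_j$ has mean zero and satisfies $\Lambda_j\le B_f(a_{j+1},a_0)$. Therefore $\mathbb E|\Lambda_j|\le2J_0$. By (1), Lemma 3(iii) and the conditional Jensen inequality, $\mathbb E\Lambda_j^4\lesssim h^4/k_j^2$. Hölder's inequality gives $\mathbb E\Lambda_j^2\le(\mathbb E|\Lambda_j|)^{2/3}(\mathbb E\Lambda_j^4)^{1/3}$. Consequently,

$$\mathbb Eg_j^2\lesssim hr_jJ_j+J_0^{2/3}h^{4/3}k_j^{-2/3}.\tag{6}$$

*Step 3: summation.* Use (3) with the deterministic point $a=a_0$, and write $B_f(U,a_0)=\sum_jg_j$. As a function of the task, $g_j$ is determined by the cell of $\Pi_{j+1}$ containing $U$. So Lemma 2 applies with $M=8hr_j$. With $l_j=\log(e/r_j)$, Lemma 3(ii), (5) and (6) bound the contribution of level $j$ by a constant times

$$\frac{l_j}{\sqrt m}\left[\sqrt{\frac{h\gamma}\kappa}\,k_j^{1/2}r_j+\sqrt{\frac{h\beta}\kappa}\,k_j^{1/4}r_j+J_0^{1/3}h^{2/3}k_j^{1/6}r_j^{1/2}\right]+\frac{hk_jr_j^2l_j^2}m.$$

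Each term grows geometrically until $k_j\approx K$ and then decays geometrically, up to powers of $l_j$. Each sum is therefore of the order of its value at $k_j=K$. Moreover,

$$J_0^{1/3}h^{2/3}K^{1/6}=h^{1/3}\big(hJ_0\sqrt K\big)^{1/3}\le h+\big(hJ_0\sqrt K\big)^{1/2}.$$

Using (5) for $J_0$, we obtain

$$\mathbb EZ(U)\lesssim\frac1{\sqrt m}+\Big(\frac{h(\gamma K+\beta\sqrt K)}{\kappa m}\Big)^{1/2}+\frac{hK}m.$$

Finally, $C\sqrt{h\gamma K/(\kappa m)}-\theta\gamma\le C^2hK/(4\theta\kappa m)$. $\square$

**Lemma 5.** *If $N$ is a fixed compact set of size $K$ and $\widehat w$ minimizes $\widehat R$ over $N$, then $\mathbb E\Delta(\widehat w)\lesssim\min_N\Delta+e(K)$.*

*Proof.* Let $T_\tau(w)=\int_0^\tau q_{f(w)}$, let $\widehat T_\tau$ be its empirical version, and put $D_\tau=\widehat T_\tau-T_\tau$. Integration by parts gives $\widehat R-R=\int D_\tau\,d\nu(\tau)$, where $\nu=\sigma(1-)\delta_1-d\sigma$ has total variation $1\le\|\nu\|\lesssim1$. Put $\theta=1/(2\|\nu\|)$. Comparing $\widehat w$ with the best point of $N$ gives

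$$\tfrac12\Delta(\widehat w)\le\tfrac32\min_N\Delta+\int\sup_{w,w'\in N}\big[D_\tau(w)-D_\tau(w')-\theta\Delta(w)-\theta\Delta(w')\big]\,d|\nu|(\tau).$$

It suffices to bound the expected supremum by $Ce(K)$ for each $\tau$.

For $\tau<1$ we have $T_\tau(w)=\max_t\{\tau t-\mathbb E(t-f(w))_+\}$. Let $t_0$ be a $\tau$-quantile of $f(0)$. Since $|f(w)-f(0)|\le1$, the maximum is attained in $S=[t_0-1,t_0+1]$. Restricting the empirical maximum to $S$ loses exactly

$$\int_{t_0+1}^\infty\big(\tau-\widehat P(f(w)\le t)\big)_+dt+\int_{-\infty}^{t_0-1}\big(\widehat P(f(w)\le t)-\tau\big)_+dt.$$

The probability $\widehat P(f(w)\le t)$ lies between $\widehat P(f(0)\le t-1)$ and $\widehat P(f(0)\le t+1)$. So this loss varies over $w$ by at most

$$\Omega=2\big(\tau-\widehat P(f(0)\le t_0)\big)_++2\big(\widehat P(f(0)<t_0)-\tau\big)_+,$$

and $\mathbb E\Omega\le2/\sqrt m$. The supremum in question is thus at most

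$$\Omega+\sum_\pm\sup_{w\in N,\,t\in S}\big[\pm(\widehat P-P)(t-f(w))_+-\theta\Delta(w)\big].$$

We use the contraction inequality with an offset [16]: if $\phi$ is $1$-Lipschitz, then

$$\mathbb E\sup_x\Big[b(x)+\sum_i\xi_i\phi(y_i(x))\Big]\le\mathbb E\sup_x\Big[b(x)+\sum_i\xi_iy_i(x)\Big].$$

After symmetrization, it bounds each of the two expected suprema by $2/\sqrt m+2\,\mathbb E\sup_N[Z-\theta\Delta/2]$. Lemma 4 finishes this case. For $\tau=1$, $T_1$ is the mean, and symmetrization and Lemma 4 apply directly. $\square$

**Lemma 6.** *The list in Algorithm 1 satisfies $\mathbb E\log|N|\le k$ and $\mathbb E\min_N\Delta\lesssim m^{-1/2}+\beta k^{-1/2}$.*

*Proof.* The first claim follows from $|N|\le2^{|I|}$. For the second, let $w^*$ minimize $R$ and define

$$\Phi(w)=\mathbb E\max\big\{\bar\sigma(f(w)-f(w^*)),\ \kappa(f(w)-f(w^*))\big\}.$$

This function is convex, and $\Delta\le\Phi$ by Lemma 1(iii). Choose recursively $s_t=\bar\sigma$ if $f_t(w_t)\ge f_t(w^*)$, and $s_t=\kappa$ otherwise. The resulting trajectory is one of the enumerated runs.

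Given the past and $f_t$, the weight $\omega_t$ has mean $s_t$ and second moment at most $C(1+\beta^2/p)$. Convexity and the usual telescoping bound for projected gradient descent give

$$\mathbb E\sum_t\Phi(w_t)\le\mathbb E\sum_t\omega_t\langle\nabla f_t(w_t),w_t-w^*\rangle\le\frac1{2\eta}+C\eta m\Big(1+\frac{\beta^2}p\Big).$$

Divide by $m$ and apply Jensen's inequality to $\Phi$. $\square$

## B.2 Proof of Theorem 1

The list is independent of the second sample, and $e(\cdot)$ is concave. Apply Lemmas 5 and 6. The term $(\beta h\sqrt k/(\kappa m))^{1/2}$ is the geometric mean of $\beta/\sqrt k$ and $hk/(\kappa m)$, so Algorithm 1 satisfies

$$\mathbb E\Delta(\widehat w)\lesssim\frac1{\sqrt m}+\frac\beta{\sqrt k}+\min\Big\{\frac{hk}{\kappa m},\ h\sqrt{\frac km}\Big\}.$$

The choices $k=(\beta\kappa m/h)^{2/3}$ and $k=\beta\sqrt m/h$ give the third and fourth bounds. Clipping $k$ to $[1,m]$ adds at most $O(m^{-1/2})$.

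Next apply Lemma 5 with $N=\mathcal W$. This gives the first bound. With $x=\beta/\sqrt d$ and $y=hd/(\kappa m)$, it also gives $m^{-1/2}+\sqrt{xy}+y$. If $y\le x$, this yields the second bound, $\sqrt{xy}$. If $y>x$, the third bound, $(x^2y)^{1/3}$, is already at most $\sqrt{xy}$. $\square$

# C Lower Bounds

## C.1 Lemmas

Let $k\le d$, and let $v^0\in\mathbb R^k\subseteq\mathbb R^d$ be a unit vector with $\|v^0\|_\infty\lesssim k^{-1/2}$. Flip its coordinate signs at random. For $k$ larger than a constant, Hoeffding's inequality and a union bound give a set $\mathcal C$ of such vectors with

$$\log|\mathcal C|\ge ck,\qquad\langle v,v'\rangle\le1/10\quad(v\ne v'\in\mathcal C).$$

The *cap* of $v$ is $\{w\in\mathcal W:\langle v,w\rangle\ge3/4\}$. The caps are disjoint because $\|v+v'\|<3/2$.

Let $\chi(x)=x^2/2$ on $[0,2]$ and $\chi(x)=2x-2$ for $x>2$. For $A\subseteq\mathcal C$, let $K_A=\{u:\langle v,u\rangle\le3/4\text{ for all }v\in A\}$. Define

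$$V(w)=\chi(\operatorname{dist}(w,\operatorname{conv}\mathcal C)),\qquad\pi_A(w)=\chi(\operatorname{dist}(w,K_A)).$$

Both are Moreau envelopes of twice the distance to a convex set, so they are convex, $2$-Lipschitz and $1$-smooth. Also put

$$\psi(x)=\tfrac12(x-\tfrac34)_+^2,\qquad \delta(w)=1-\max_{v\in\mathcal C}\langle v,w\rangle.$$

**Lemma 7.** *For $w\in\mathcal W$, $\ \pi_A(w)=\sum_{v\in A}\psi(\langle v,w\rangle)$ and $\delta(w)\le72\,(1-\|w\|+V(w))$.*

*Proof.* Suppose that $w$ lies in the cap of some $v\in A$. Its projection onto the half-space $\langle v,\cdot\rangle\le3/4$ stays in that cap, hence in no other, and so belongs to $K_A$. If there is no such $v$, then $w\in K_A$. This proves the first claim.

For the second, let $u=\sum_v\lambda_vv$ be the projection of $w$ onto $\operatorname{conv}\mathcal C$. Put $x=1-\|w\|$ and $y=\|w-u\|$, and let $v$ have the largest coefficient. Then $\|u\|^2\le0.1+0.9\lambda_v$, so $0.9(1-\lambda_v)\le2(x+y)$. It follows that $\|w-v\|\le y+2(1-\lambda_v)\le6(x+y)$. Therefore

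$$1-\langle v,w\rangle=\tfrac12\big(1-\|w\|^2+\|w-v\|^2\big)\le37x+36y^2.$$

Since $V(w)=y^2/2$, the claim follows. $\square$

**Lemma 8.** *For every profile and every $\beta\in[0,1]$, $\ \mathcal E\gtrsim m^{-1/2}$.*

*Proof.* Put $\Sigma(u)=\int_0^u\sigma$. It increases by at least $1/2$ on $[c_0,1-c_0]$, where $c_0=1/(4\bar\sigma)$. For any small constant $c$, this interval therefore contains $u<u'\le u+c/\sqrt m$ with $\Sigma(u')-\Sigma(u)\gtrsim c/\sqrt m$. Let $s=(\Sigma(u)+\Sigma(u'))/2$.

Draw $f(w)=-3+(1-s)w_1$ with probability $u$ or $u'$, and $f(w)=3-sw_1$ otherwise. In the two cases $R$ is affine in $w_1$, with opposite slopes $\Sigma(u)-s$ and $\Sigma(u')-s$. For small $c$, the two laws of the sample are within total variation $1/2$. Le Cam's two-point bound gives the claim. $\square$

We use Fano's inequality in the following form. Suppose that $|\mathcal C|\ge16$ and that, for some $P_0$,

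$$m\,\mathrm{KL}(P_v\|P_0)\le\tfrac14\log|\mathcal C|\quad\text{for all }v\in\mathcal C.\tag{7}$$

Then for every learner there is a $v^*$ such that, under $P_{v^*}$, its output misses the cap of $v^*$ with probability at least $1/2$.

In both constructions below, $b=h/8$, $0<a\le1/2$, and $x$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$. Any sum of distinct terms among $a\langle x,\cdot\rangle$, $bV$, $b\pi_A$ and a constant satisfies Assumption 1.

## C.2 Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound we may assume that $\beta>0$.

*The code.* The primitive of $\varphi$ is continuous and not convex, so it is not midpoint convex. Hence there is an interval $[u_0-u_1,u_0+u_1]\subset(0,1)$ for which the numbers

$$t_j=\int_{(j-1)u_1/k}^{ju_1/k}\big(\varphi(u_0-u)-\varphi(u_0+u)\big)\,du,\qquad j=1,\dots,k,$$

have a positive sum. This sum does not depend on $k$, and $|t_j|\lesssim1/k$.

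Let $g(w)=\sum_jt_j|w|_{(j)}$, where $|w|_{(j)}$ is the increasing rearrangement of $|w_1|,\dots,|w_k|$. Let $y$ be the projection of $t$ onto the cone $\{0\le y_1\le\dots\le y_k\}$. Then $g(w)\le\|y\|\|w\|$, with equality at $v^0=y/\|y\|$ and at all its sign flips.

Testing against a constant vector and using $\|y\|\le\|t\|$ gives $\|y\|\asymp k^{-1/2}$. Also $\|y\|_\infty\le\|t\|_\infty$, since truncation at that level stays in the cone and does not increase the distance to $t$. So $\|v^0\|_\infty\lesssim k^{-1/2}$, and we build $\mathcal C$ from $v^0$.

*The tasks.* Choose $a$ so that $\Gamma:=\beta a\|y\|=\min\{\beta\|y\|/2,\,b\}$. Put $p=\Gamma/(18\bar\sigma b)\le1/18$, and let $0<\mu\le p$. Under $P_{v^*}$, the elements of $\mathcal C$ enter $A$ independently with probability $p$, except that $v^*$ enters with probability $p-\mu$. The task is

$$f(w)=bV(w)+\begin{cases}-3&\text{with probability }u_0-u_1,\\ a\langle x,w\rangle&\text{with probability }2u_1,\\ 3+b\pi_A(w)&\text{with probability }u_2:=1-u_0-u_1.\end{cases}$$

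On $\mathcal W$, the three types occupy fixed ranges of quantiles. Put $\Theta(p)=\int_{1-u_2p}^1\sigma$. Because the caps are disjoint,

$$R(w)=\text{const}-\beta a\,g(w)+bV(w)+b\Theta(p)\sum_{v\in\mathcal C}\psi(\langle v,w\rangle)-b\big(\Theta(p)-\Theta(p-\mu)\big)\psi(\langle v^*,w\rangle).$$

We have $\Theta(p)\le\bar\sigma p$ and $\Theta(p)-\Theta(p-\mu)\ge\kappa u_2\mu$. Also $\psi(1)=1/32$ and $\sum_v\psi(\langle v,w\rangle)\ge\psi(1)-\delta(w)/4$. Thus, for $w$ outside the cap of $v^*$,

$$R(w)-R(v^*)\ge\Gamma\big(1-\|w\|+V(w)\big)-\frac{\Gamma\delta(w)}{72}+\frac{b\kappa u_2\mu}{32}\ge\frac{b\kappa u_2\mu}{32},$$

where the last step is Lemma 7.

*The information bound.* Let $P_0$ use probability $p$ for every element. Then $\mathrm{KL}(P_{v^*}\|P_0)\le2\mu^2/p$, so (7) holds with $\mu=\min\{p,c\sqrt{pk/m}\}$. For $k\le d$ larger than a constant, we conclude that

$$\mathcal E\gtrsim\min\Big\{\Gamma,\sqrt{\frac{h\Gamma k}m}\Big\}\asymp\min\Big\{\frac\beta{\sqrt k},\ h,\ \Big(\frac{\beta h\sqrt k}m\Big)^{1/2},\ h\sqrt{\frac km}\Big\}.\tag{8}$$

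Let $\Xi$ be the minimum in Theorem 2. By Lemma 8, we may assume that $\Xi\ge C/\sqrt m$ for a large constant $C$. Put $e_*=(\beta^2h/m)^{1/3}\ge\Xi$. Then $e_*^3\le h/m\le he_*^2$, so $e_*\le h$.

At $k_*=(\beta m/h)^{2/3}$ we have $\beta/\sqrt{k_*}=hk_*/m=e_*$. Hence all four terms in (8) are at least $\Xi$ at $k=\min\{d,k_*\}$. The last term also forces $k\ge C^2$. Rounding $k$ down completes the proof. $\square$

## C.3 Proof of Theorem 3

Only the lower bound is needed. First let $\tau=1/2$, so that

$$\mathcal R(Y)=\max_t\{t-2\,\mathbb E(t-Y)_+\}\tag{9}$$

is the mean of the lower half of $Y$. We arrange that the correct codeword is penalized on exactly half of the tasks, and these can all be discarded. Every other codeword is penalized on slightly more than half.

Take $\mathcal C\subseteq\{\pm k^{-1/2}\}^k$. Choose $a$ so that $\Gamma:=a/\sqrt k=\min\{1/(2\sqrt k),\,b/1024\}$. Let $\zeta=1/2304$ and $0<\mu\le\zeta/2$. Under $P_{v^*}$, draw $x$, and then put each $v$ into $A$ independently with probability

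$$\tfrac12+(\tfrac12-\zeta)\operatorname{sign}\langle x,v\rangle+\mu\,\mathbf 1\{v\ne v^*\}.$$

The task is $f(w)=X+b\pi_A(w)+bV(w)$, where $X=a\langle x,w\rangle$. Writing $I_v=\mathbf 1\{v\notin A\}$, we have

$$2\,\mathbb E[I_vX]=-(1-2\zeta)\Gamma\langle v,w\rangle.\tag{10}$$

Since $\mathbb EI_{v^*}=1/2$, it follows that $R(v^*)\le2\,\mathbb E[I_{v^*}f(v^*)]=-(1-2\zeta)\Gamma$. Now let $w$ lie outside the cap of $v^*$.

*Case 1: $\delta(w)>1/8$.* The variable $X$ is symmetric, so $\mathcal R(X)=-\mathbb E|X|\ge-\Gamma\|w\|$. Monotonicity of $\mathcal R$ and Lemma 7 give

$$R(w)\ge-\Gamma\|w\|+bV(w)\ge-\Gamma+\Gamma/576.$$

Hence $R(w)-R(v^*)\ge\Gamma/1152$.

*Case 2: $\langle v,w\rangle\ge7/8$ for some $v\ne v^*$.* Put $y=b\psi(\langle v,w\rangle)\ge b/128\ge8\Gamma$. Then $f(w)\ge X+y(1-I_v)$, and so

$$(y/2-f(w))_+\le I_v\,(y/2-X)+(|X|-y/2)_+.$$

Take $t=y/2$ in (9). Using $\mathbb EI_v=1/2-\mu$ and (10),

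$$R(w)\ge\mu y-(1-2\zeta)\Gamma\langle v,w\rangle-2\,\mathbb E(|X|-y/2)_+.$$

We have $|X|\le y/4+a|\langle x,w-v\rangle|$, and $(s-y/4)_+\le s^2/y$ for all $s$. Therefore

$$2\,\mathbb E(|X|-y/2)_+\le\frac{2\Gamma^2\|w-v\|^2}y\le\frac\Gamma2\big(1-\langle v,w\rangle\big).$$

Since $1-2\zeta\ge1/2$, we obtain $R(w)-R(v^*)\ge\mu y\ge\mu b/128$.

*The information bound.* Let $P_0$ add $\mu$ for every $v$. All inclusion probabilities lie in $[\zeta,1-\zeta/2]$, so $\mathrm{KL}(P_{v^*}\|P_0)\lesssim\mu^2$. Thus (7) holds with $\mu=\min\{\zeta/2,c\sqrt{k/m}\}$, and

$$\mathcal E\gtrsim\min\big\{k^{-1/2},\ h,\ h\sqrt{k/m}\big\}.$$

As before, we may assume that the minimum $\Xi$ in Theorem 3 is at least $C/\sqrt m$. Then $h\ge m^{-1/2}$, so $h\ge(h^2/m)^{1/4}\ge\Xi$. At $k=\min\{d,\sqrt m/h\}$, all three terms are at least $\Xi$, and $k\ge C^2$. Round $k$ down.

For $\tau<1/2$, draw the task above with probability $2\tau$ and the constant task $3$ otherwise. This gives the same function $R$ on $\mathcal W$ and does not increase the divergence. $\square$

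# D Proof of Corollary 1

Let $\widehat f$ be (2) with the empirical loss in place of the population loss. These functions are independent across tasks and satisfy Assumption 1, so Theorem 1 applies to them.

Fix $w$, and let $u$ solve the population problem (2). Let $Y$ be the empirical loss minus the population loss at $u$, and let $Y'$ be the corresponding difference of gradients. The inner problem is $\lambda$-strongly convex, so

$$Y-\|Y'\|^2/(2\lambda)\le\widehat f(w)-f(w)\le Y.$$

Here $\mathbb EY=0$, $\mathbb EY^2\le s^2/n$ and $\mathbb E\|Y'\|^2\le1/n$. By Lemma 1(i), the objectives defined by $f$ and $\widehat f$ differ by $O(\beta s/\sqrt n+1/(\lambda n))$ at every $w$.

Put $\varrho=(1+\lambda/L)^{-Q}$. Inner gradient descent starts at $w$, at distance at most $1/\lambda$ from the solution and with objective gap at most $1/(2\lambda)$. After $Q$ steps, both bounds are multiplied by $\varrho$. So the value of $\widehat f(w)$ is known within $\varrho/(2\lambda)$, and $\lambda(w-u_Q)$ is within $\varrho$ of its gradient, where $u_Q$ is the last inner iterate. The gradient error adds $O(\varrho)$ in Lemma 6. The value error adds $O(\varrho/\lambda)$ in the first inequality of Lemma 5. This proves the upper bound.

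For the lower bounds, let $f$ be any task from Appendix C, and let $f^*$ be its convex conjugate. Since $1/H=1/\lambda+1/L$, the function $f^*-\|\cdot\|^2/(2\lambda)$ is $(1/L)$-strongly convex, with domain in the unit ball. Its conjugate $\ell$ is therefore convex, $1$-Lipschitz and $L$-smooth, and its envelope (2) is $f$. Give every sample of the task the loss $\ell$. Since $f$ determines $\ell$, any learner in this model can be simulated by one that observes $f$, whatever the values of $n$ and $Q$. $\square$
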